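\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\begin{document}

\title{Multi-Channel Capture, Three Users, and Larger Sunflower-Free Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast the optimal expected capture time approaches one slot when $n$ indistinguishable users are given a growing number $m$ of collision channels. The excess over one slot is $2^{-(E_n+o(1))m}$ for some exponent $E_n$, and it is known that $E_2=1$. First, it is shown that $E_3=2\log_2\mu$, where $\mu$ is the Erd\H{o}s--Szemer\'edi capacity of families with no three-petal sunflower. Second, a three-user policy is built from rooted forests in a cubic graph. It gives $E_3>1.302$ and $\mu>1.5706$, which improves the bound $\mu\geq 1.551$ published in 1997 and an unpublished bound of $1.554$. Third, a converse shows that $E_n<1.23$ for every $n\geq 2$ other than $3$ and $5$. Thus, with many channels, three users have an exponentially smaller excess delay than any other number $n\geq2$ of users, with the possible exception of five.
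\end{abstract}

\section{Introduction}

This paper considers $n$ users who share $m$ orthogonal channels in slotted time. The users have no labels, and they run independent copies of one randomized algorithm. On every slot a user may transmit on any set of channels. A capture occurs when some channel carries exactly one transmission. Let $z^*_{n,m}$ be the infimum expected number of slots up to and including the first capture.

The problem was posed by Neely \cite{neely}, who proved $z^*_{2,m}=1/(1-2^{-m})$. This value is reached by tossing a separate coin for each channel. For three users, \cite{neely} expresses $z^*_{3,m}$ as an optimization over first-slot distributions, evaluates it numerically for $m=2$, and finds a small gain from correlating the two channels. The same work proves that three users capture a single channel faster than two.

These findings suggest a question about large systems: How much is each additional channel worth when the channels are used in the best possible way, and for which number of users is it worth the most? The natural measure is the \emph{capture exponent}
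\begin{equation}\label{eq:exponent}
E_n=\lim_{m\rightarrow\infty}-\frac1m\log\left(z^*_{n,m}-1\right),\qquad n\geq 2.
\end{equation}
Here and below, $\log$ has base 2.

For three users the answer is a constant from extremal set theory. Three distinct sets form a \emph{sunflower} if their pairwise intersections are equal. Let $s_m$ be the largest size of a sunflower-free family of subsets of $[m]=\{1,\ldots,m\}$, and let $\mu=\lim_m s_m^{1/m}$ be the \emph{sunflower-free capacity}. This paper shows that $z^*_{3,m}-1$ equals $1/s_m^2$ up to a factor that is polynomial in $m$. Hence $E_3=2\log\mu$. The value of $\mu$ is unknown, and any improvement to the three-user exponent is an improvement for the sunflower problem.

The paper then gives such an improvement. The channels are placed in blocks of six on the edges of a cubic graph, and each user encodes a rooted forest of the graph in its transmissions. If three users choose forests that are not all the same, a channel with one transmitter can be found by walking toward a root in one of the forests. This yields $\mu>1.5706$ and $E_3>1.302$. Independent decisions across channels give an exponent of at most $0.848$.

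Finally, a converse gives $E_n<0.919$ for even $n\geq4$ and $E_n<1.23$ for odd $n\geq7$. The advantage of three users over two in \cite{neely} therefore grows exponentially with $m$, and it holds against every other $n\geq2$ except possibly $n=5$. For five users the converse gives only $E_5<1.419$, and that comparison is left open.

\subsection{Sunflower-free families}

The growth of $s_m$ was first studied by Erd\H{o}s and Szemer\'edi \cite{es}. Naslund and Sawin \cite{ns} proved $\mu\leq 3/2^{2/3}<1.890$. The recent work of Costa and Della Fiore \cite[Theorem 1.1]{cdf} gives
\begin{equation}\label{eq:cdf}
\mu\leq 1+\left(1-\frac{2}{3\sqrt3}\right)^{1/3}<1.8505 .
\end{equation}
In the other direction, Deuber, Erd\H{o}s, Gunderson, Kostochka and Meyer \cite{degkm} proved $\mu\geq1.551$, and \cite{ns} reports an unpublished bound $\mu\geq1.554$ due to Naslund. The author knows of no larger lower bound.

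The four classes of sets on six points used in Section \ref{section:forest} are, after complementation, the building blocks of \cite{degkm}. The family of ten triples among them was already used in early sunflower constructions \cite{ahs}. The work \cite{degkm} assembles these blocks into small bricks and joins the bricks in a chain. The new step here is to join the blocks along a graph with many cycles, and to require acyclicity only of the individual codewords.

\subsection{Symmetry breaking and locally thin families}

A family is \emph{$n$-locally thin} if any $n$ distinct members cover some point exactly once \cite{afk}\cite{qwg}. For $n=3$ these are the complements of sunflower-free families. Locally thin families arise as deterministic schedules for labeled stations \cite{debonis}, and labeled stations on multiple channels are treated in \cite{cdk}. Unlabeled users pose a different problem: Several of them can draw the same set, and their distribution can give positive probability to tuples of distinct sets that fail. A converse must therefore bound the probability of failure under every distribution. The converse below splits the users into two halves, as is done for even $n$ in \cite{afk}. It then uses conditionally independent copies, as in the entropy approach to Sidorenko's conjecture \cite{szegedy}.

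Error exponents for anonymous users are also studied in \cite{zcy}. There the users interact over many rounds of a noisy channel and must all obtain distinct identifiers. The exponent \eqref{eq:exponent} is determined by one slot, before any feedback is received.

\subsection{Outline}

Section \ref{section:model} reduces the problem to the first slot. Section \ref{section:sunflower} proves $E_3=2\log\mu$. Section \ref{section:forest} constructs the forest policy. Section \ref{section:converse} proves the converse and compares different numbers of users. Section \ref{section:extension} extends the equivalence to receivers that decode several packets.

\section{The multi-channel model}\label{section:model}

Fix $n\geq2$ and $m\geq1$. Both are known to the users. On each slot, user $j$ selects a set $X_j\subseteq[m]$ and transmits on those channels. The selection can depend on private randomness and on past feedback, which reports the number of transmitters on every channel. The tuple $(X_1,\ldots,X_n)$ \emph{succeeds} if some channel lies in exactly one of its entries. Otherwise it \emph{fails}. A constant tuple, meaning one with all entries equal, always fails.

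On the first slot the sets $X_j$ are i.i.d. with some distribution $\nu$. Let $\delta(\nu)$ be the probability that they fail, and define
$$\delta_{n,m}=\min_\nu\delta(\nu).$$
The minimum exists by compactness. Also define
$$P_n=\max_{p\in[0,1]}np(1-p)^{n-1}=(1-1/n)^{n-1}.$$
The sequence $P_n$ decreases to $1/e$. The smallest value of $\delta(\nu)$ among distributions that treat the channels independently is $(1-P_n)^m$. In particular, $\delta_{n,m}\leq(1-P_n)^m$.

\begin{lem}\label{lem:first}
For all $n\geq2$ and $m\geq1$,
\begin{equation}\label{eq:first}
\delta_{n,m}\leq z^*_{n,m}-1\leq\frac{\delta_{n,m}}{1-\delta_{n,m}}\leq\frac{\delta_{n,m}}{P_n}.
\end{equation}
Further, the limit \eqref{eq:exponent} exists and equals $\sup_m-\frac1m\log\delta_{n,m}$.
\end{lem}

\begin{IEEEproof}
A failure on the first slot costs at least one more slot, which gives the first inequality. If an optimal $\nu$ is sampled afresh on each slot, the capture time is geometric with mean $1/(1-\delta_{n,m})$. This gives the second. The third holds because $\delta_{n,m}\leq1-P_n$.

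Using optimal distributions independently on two disjoint groups of channels shows $\delta_{n,m+m'}\leq\delta_{n,m}\delta_{n,m'}$. Constant tuples give $\delta_{n,m}\geq2^{-(n-1)m}$. By Fekete's lemma, $-\frac1m\log\delta_{n,m}$ converges to its supremum, which is finite. By \eqref{eq:first} this is the limit in \eqref{eq:exponent}.
\end{IEEEproof}

The upper bound uses no feedback other than notice of the capture. The lower bound holds for any feedback. The results below are therefore also valid when transmitter counts are not reported.

\section{Three users and sunflowers}\label{section:sunflower}

A channel lies in exactly one of $A,B,C$ if and only if it lies in exactly two of their complements. Three sets have equal pairwise intersections if and only if no point lies in exactly two of them. Thus
\begin{equation}\label{eq:complement}
(A,B,C)\mbox{ fails}\iff A^c\cap B^c=A^c\cap C^c=B^c\cap C^c .
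\end{equation}

Call a nonempty family $\mathcal C$ of subsets of $[m]$ a \emph{capture code} if every nonconstant triple in $\mathcal C^3$ succeeds. Three users who sample uniformly from a capture code fail with probability exactly $1/|\mathcal C|^2$. By \eqref{eq:complement}, the complements of the members of a capture code form a sunflower-free family.

\begin{thm}\label{thm:equivalence}
For every positive integer $m$,
\begin{equation}\label{eq:equivalence}
\frac{1}{9s_m^2}\leq z^*_{3,m}-1\leq\frac{9(m+1)^2}{4s_m^2}.
\end{equation}
Consequently, $E_3=2\log\mu$.
\end{thm}

\begin{IEEEproof}[Proof of the upper bound]
Take a sunflower-free family of size $s_m$. At least $s_m/(m+1)$ of its members have the same cardinality. Let $\mathcal C$ consist of the complements of these members, and suppose $(A,B,C)\in\mathcal C^3$ fails. By \eqref{eq:complement} the three sets cannot be distinct, so assume $A=B$. Then \eqref{eq:complement} gives $A^c\subseteq C^c$, and equality of cardinalities gives $A=C$. Thus $\mathcal C$ is a capture code and $\delta_{3,m}\leq(m+1)^2/s_m^2$. Now apply \eqref{eq:first} with $P_3=4/9$.
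\end{IEEEproof}

The lower bound extracts a large sunflower-free family from an arbitrary policy. It uses the deletion argument for hypergraphs \cite{spencer}, together with a bound on repeated samples. The lemma is stated for general $n$ for use in Section \ref{section:extension}.

\begin{lem}\label{lem:sample}
Fix $n\geq3$ and a finite set $\Omega$. Let $\mathcal B\subseteq\Omega^n$ be invariant under permutations of the entries and contain all constant tuples. Suppose $n$ independent samples from a distribution $\nu$ on $\Omega$ form a tuple in $\mathcal B$ with probability $\delta$. Then there is a subset of $\Omega$ of size at least $\delta^{-1/(n-1)}/3$ in which no $n$ distinct elements form a tuple in $\mathcal B$.
\end{lem}

\begin{IEEEproof}
Jensen's inequality gives
$$0<\Big(\sum_x\nu(x)^2\Big)^{n-1}\leq\sum_x\nu(x)^n\leq\delta .$$
Put $D=\delta^{-1/(n-1)}$. Two independent samples are then equal with probability at most $1/D$. Draw $L=\lceil D\rceil$ independent samples, and note that $L-1<D$. The expected number of pairs of indices with equal samples is at most $\binom L2/D\leq L/2$. The expected number of $n$-sets of indices whose samples form a tuple in $\mathcal B$ is
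$$\binom Ln\delta\leq\frac{L(L-1)^{n-1}}{n!\,D^{n-1}}\leq\frac L6 .$$
Delete one index from each such pair and each such $n$-set. For some outcome at least $L/3$ indices remain. Their samples are distinct and have the required property.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:equivalence}]
Apply Lemma \ref{lem:sample} with $n=3$, with $\mathcal B$ the set of failing triples, and with an optimal $\nu$. By \eqref{eq:complement}, the complements of the resulting sets form a sunflower-free family. Hence $s_m\geq\delta_{3,m}^{-1/2}/3$, and \eqref{eq:first} gives the lower bound. Taking $m$th roots in \eqref{eq:equivalence} shows $s_m^{1/m}\rightarrow2^{E_3/2}$.
\end{IEEEproof}

\section{The forest policy}\label{section:forest}

This section constructs large capture codes. Define
$$\Lambda=60^{60}\left(\frac49\right)^{40}\left(\frac{10}{19}\right)^{38}\left(\frac27\right)^{21}.$$

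\begin{thm}\label{thm:forest}
For every positive integer $\ell$ there is a capture code on $360\ell$ channels of size at least
\begin{equation}\label{eq:size}
\frac{\Lambda^\ell}{760\,\ell\,(60\ell+1)^3}.
\end{equation}
Consequently, $\mu\geq\Lambda^{1/360}>1.5706$ and $E_3>1.302$.
\end{thm}

The next three subsections prove this theorem.

\subsection{A block of six channels}

Define four disjoint classes of subsets of $[6]$, where $123$ abbreviates $\{1,2,3\}$:
\begin{align*}
\mathcal A_\emptyset&=\{\{1\},\{2\},\{3\},\{4\},\{5\},\{6\}\},\\
\mathcal A_{\{1\}}&=\{123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246\},\\
\mathcal A_{\{2\}}&=\{456,\ 256,\ 236,\ 234,\ 345,\ 146,\ 125,\ 136,\ 124,\ 135\},\\
\mathcal A_{\{1,2\}}&=\{[6]\}.
\end{align*}
The two middle classes partition the twenty 3-subsets of $[6]$. Each consists of the complements of the members of the other, so neither contains two sets whose union is $[6]$.

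Every point lies in five members of $\mathcal A_{\{1\}}$, and every pair of points lies in two. Hence $10-5-5+2=2$ members avoid any given pair. In other words, every 4-set contains exactly two members of $\mathcal A_{\{1\}}$. Its other two 3-subsets are in $\mathcal A_{\{2\}}$.

\begin{lem}\label{lem:block}
Suppose a triple $(A,B,C)$ of subsets of $[6]$ fails.
\begin{enumerate}
\item[(a)] If $A,B,C$ belong to the same class, then $A=B=C$.
\item[(b)] Let $\{i,j\}=\{1,2\}$. If $A\in\mathcal A_{\{i\}}\cup\mathcal A_{\{1,2\}}$ and $B,C\in\mathcal A_\emptyset\cup\mathcal A_{\{j\}}$, then $A\in\mathcal A_{\{i\}}$ and $B,C\in\mathcal A_{\{j\}}$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
In a failing triple, each set is contained in the union of the other two and contains their symmetric difference.

(a) The three sets have the same size. If two are equal, the third is contained in them and so all are equal. Three distinct singletons succeed. It remains to consider three distinct 3-sets. If they fail, every point of their union is covered at least twice, so the union has at most four points. This is impossible because a 4-set contains only two members of either middle class.

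(b) We have $A\subseteq B\cup C\neq[6]$, so $A\in\mathcal A_{\{i\}}$. Two singletons cannot cover $A$, so at least one of $B,C$ is in $\mathcal A_{\{j\}}$. Say it is $C$. Then $A$ and $C$ are distinct 3-sets, and their symmetric difference has at least two points. It is contained in $B$, so $B$ is not a singleton.
\end{IEEEproof}

\subsection{Codewords from rooted forests}

Take an even number $V$ of \emph{nodes}, and give each node three \emph{ports}. Let $G$ be a pairing of the $3V$ ports into $3V/2$ \emph{edges}. This is a cubic graph in which loops and parallel edges are allowed. The two ports of an edge are called \emph{partners} and are numbered 1 and 2 in an arbitrary way. Each edge is given its own block of six channels, so $m=9V$. The graph is fixed in advance as part of the common algorithm.

A \emph{marking} $\alpha$ selects one port at every node. Node $v$ is a \emph{root} of $\alpha$ if the partner of its marked port is also marked. Otherwise, the \emph{parent} of $v$ is the node that owns this partner. The marking is \emph{acyclic} if, starting from any node, repeated moves to the parent reach a root.

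The code $\mathcal C(G)$ consists of all subsets of the $m$ channels that can be formed as follows:
\begin{enumerate}
\item Choose an acyclic marking $\alpha$.
\item For each edge, let $S\subseteq\{1,2\}$ be the set of its ports that $\alpha$ marks. On the block of this edge, choose any member of $\mathcal A_S$.
\end{enumerate}
The four classes are disjoint, so a codeword determines its marking. Different choices therefore give different codewords.

\begin{lem}\label{lem:walk}
For every pairing $G$, each nonconstant triple in $\mathcal C(G)^3$ succeeds.
\end{lem}

\begin{IEEEproof}
Suppose three codewords fail, so that they fail on every block. Let $\alpha,\beta,\gamma$ be their markings. If $\alpha=\beta=\gamma$, then Lemma \ref{lem:block}(a) shows that the codewords agree on every block.

Suppose the markings are not all equal. Then at some node one of them differs from both of the others. Rename them so that this one is $\alpha$. Call a node \emph{private} if the port that $\alpha$ marks there is marked by neither $\beta$ nor $\gamma$. At least one private node exists.

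Let $v$ be any private node, and consider the edge that contains its $\alpha$-marked port. Let $i$ be the number of this port and $j$ the number of its partner. On this block the first codeword lies in $\mathcal A_{\{i\}}\cup\mathcal A_{\{1,2\}}$, and the other two lie in $\mathcal A_\emptyset\cup\mathcal A_{\{j\}}$. By Lemma \ref{lem:block}(b), port $j$ is marked by both $\beta$ and $\gamma$ but not by $\alpha$. Thus $v$ is not a root of $\alpha$, and its parent owns port $j$. At the parent, $\beta$ and $\gamma$ both mark port $j$, while $\alpha$ marks another port. So the parent is also private.

It follows that the walk along parents from a private node never reaches a root. This contradicts the acyclicity of $\alpha$.
\end{IEEEproof}

\subsection{Counting the codewords}

Let $V=40\ell$, so that there are $120\ell$ ports, $60\ell$ edges and $360\ell$ channels. Choose $G$ uniformly over all pairings, as in the configuration model \cite{bollobas}. Fix a marking $\alpha$. Let $T$ be the event that exactly $\ell$ edges have both ports marked. On this event, $38\ell$ edges have one marked port and $21\ell$ edges have none. If $\alpha$ is also acyclic, it contributes $10^{38\ell}\,6^{21\ell}$ codewords.

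By symmetry, $P[T]$ can be computed by fixing the pairing and marking a uniformly random set of $40\ell$ ports. Hence
\begin{align}
P[T]&=\frac{(60\ell)!}{\ell!\,(38\ell)!\,(21\ell)!}\;2^{38\ell}\binom{120\ell}{40\ell}^{-1}\nonumber\\
&\geq\frac{1}{(60\ell+1)^3}\left[\frac{60^{60}\,2^{38}}{38^{38}\,21^{21}}\left(\frac4{27}\right)^{40}\right]^\ell,\label{eq:PT}
\end{align}
where the inequality uses the standard entropy bounds on multinomial coefficients \cite[Theorem 11.1.3]{ct}.

The next lemma shows that acyclicity costs only a polynomial factor. Its proof counts ordered constructions of a forest, in the manner of Pitman \cite{pitman}.

\begin{lem}\label{lem:acyclic}
$P[\alpha\mbox{ is acyclic}\mid T]\geq1/(760\ell)$.
\end{lem}

\begin{IEEEproof}
Condition further on the $\ell$ doubly marked edges. This fixes the $2\ell$ roots and leaves $t=38\ell$ other nodes. Map each of these nodes to the partner of its marked port. The result is an injection into the $80\ell$ unmarked ports. It is uniformly distributed, because each injection can be completed to a pairing in the same number of ways. Let $M$ be the number of such injections.

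The number of ordered lists of $t$ distinct unmarked ports is also $M$. Every node has two unmarked ports, and $1/20$ of the nodes are roots. Hence $M/20$ of the lists end with a port that belongs to a root.

Fix one of these lists. For $s=1,\ldots,t$, attach the $s$th port of the list to the marked port of a non-root that has no parent yet, without creating a cycle. At step $s$ there are $t-s+1$ candidates. The walk along existing parents from the owner of the $s$th port ends at a root or at a candidate. Only a candidate at the end of this walk can create a cycle. So at least $t-s$ choices are allowed when $s<t$. When $s=t$ the owner is a root, and the last candidate is allowed.

This gives at least $(M/20)(t-1)!$ constructions, each of which makes $\alpha$ acyclic. An injection arises from at most $t!$ constructions, since the list must be an ordering of its image and the choices are then determined. The desired probability is therefore at least $1/(20t)=1/(760\ell)$.
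\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:forest}]
There are $3^{40\ell}$ markings. By \eqref{eq:PT} and Lemma \ref{lem:acyclic},
\begin{align*}
\expect{|\mathcal C(G)|}&\geq\frac{1}{760\,\ell\,(60\ell+1)^3}\left[3^{40}\,10^{38}\,6^{21}\,\frac{60^{60}\,2^{38}}{38^{38}\,21^{21}}\left(\frac4{27}\right)^{40}\right]^\ell\\
&=\frac{\Lambda^\ell}{760\,\ell\,(60\ell+1)^3}.
\end{align*}
Some pairing $G$ attains at least this expectation, and Lemma \ref{lem:walk} shows that $\mathcal C(G)$ is a capture code. The complements of its members are sunflower-free, so $s_{360\ell}$ is at least \eqref{eq:size}. Letting $\ell\rightarrow\infty$ gives $\mu\geq\Lambda^{1/360}$. Finally,
\begin{align*}
\ln\Lambda&=60\ln60-40\ln2.25-38\ln1.9-21\ln3.5\\
&>245.66067-32.43721-24.39045-26.30803\\
&=162.52498,
\end{align*}
while $360\ln1.5706<162.5248$. Thus $\mu>1.5706$, and Theorem \ref{thm:equivalence} gives $E_3>1.302$.
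\end{IEEEproof}

The pairing is obtained by averaging, and the stated rate is approached only for large $m$. No claim is made that these codes are optimal.

\section{Converse}\label{section:converse}

For each positive integer $k$ define
$$u_{2k}=\sqrt{2P_{2k}},\qquad u_{2k+1}=\sqrt{2P_{2k}}+\frac1k .$$

\begin{thm}\label{thm:converse}
For all $n\geq2$ and $m\geq1$ we have $z^*_{n,m}-1\geq2^{-mu_n}$. Consequently, $E_n\leq u_n$.
\end{thm}

By Lemma \ref{lem:first}, it suffices to fix a distribution $\nu$ and show $\delta(\nu)\geq2^{-mu_n}$. The next subsections do this.

\subsection{Preliminary inequalities}

Let $H$, $I$ and $D$ denote entropy, mutual information and relative entropy, in bits. If $Q$ is a distribution on $n$-tuples that is supported on failing tuples, the log-sum inequality gives
\begin{equation}\label{eq:change}
-\log\delta(\nu)\leq D(Q\,\|\,\nu^n).
\end{equation}
The plan is to construct dependent users who always fail and whose joint distribution has small divergence from $\nu^n$.

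Let $h$ be the binary entropy function. Tops{\o}e \cite{topsoe} proved $h(a)\leq(4a(1-a))^{1/\ln4}$ for $a\in[0,1]$. Since $1/\ln4>1/2$, it follows that
\begin{equation}\label{eq:entropy}
h(a)\leq2\sqrt{a(1-a)}.
\end{equation}

\subsection{Case $n=2k$}

Let $X=(X_1,\ldots,X_k)$ have distribution $\nu^k$. Let $N_i$ be the number of these $k$ sets that contain channel $i$, and let $p_i=P[i\in X_1]$. Define
\begin{align*}
b_i&=P[N_i=0]=(1-p_i)^k,\\
c_i&=P[N_i=1]=kp_i(1-p_i)^{k-1}.
\end{align*}
Put $a_i=c_i/(b_i+c_i)$, with $a_i=0$ if $b_i+c_i=0$. Given $X$, generate $W\in\{0,1\}^m$ as follows:
\begin{itemize}
\item If $N_i\in\{0,1\}$, set $W_i=N_i$.
\item If $N_i\geq2$, set $W_i=1$ with probability $a_i$, independently over channels.
\end{itemize}
Then $P[W_i=1]=c_i+(1-b_i-c_i)a_i=a_i$, and so
\begin{align}
I(X;W)&=H(W)-H(W|X)\nonumber\\
&\overset{(a)}{\leq}\sum_{i=1}^mh(a_i)-\sum_{i=1}^m(1-b_i-c_i)h(a_i)\nonumber\\
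&\overset{(b)}{\leq}\sum_{i=1}^m2\sqrt{b_ic_i}\nonumber\\
&\overset{(c)}{\leq}m\sqrt{2P_{2k}},\label{eq:IXW}
\end{align}
where (a) uses subadditivity of entropy; (b) uses \eqref{eq:entropy}; (c) uses $b_ic_i=kp_i(1-p_i)^{2k-1}\leq P_{2k}/2$.

Let $X'$ be a conditionally independent copy of $X$ given $W$, and let $N_i'$ be its channel counts. The pair $(X',W)$ has the same distribution as $(X,W)$. If $W_i=0$, neither $N_i$ nor $N_i'$ equals 1. If $W_i=1$, both are at least 1. In either case $N_i+N_i'\neq1$. Thus the $2k$ sets in $(X,X')$ fail with probability 1.

Each of $X$ and $X'$ has distribution $\nu^k$, so the divergence of their joint distribution from $\nu^{2k}$ is $I(X;X')$. Data processing and \eqref{eq:IXW} give
\begin{equation}\label{eq:even}
I(X;X')\leq I(X;W)\leq m\,u_{2k}.
\end{equation}
The result follows from \eqref{eq:change}.

\subsection{Case $n=2k+1$}

Keep $X$ and $X'$ as above, and let $U=X_1\cup\cdots\cup X_k$. Given $(X,X')$, draw one more set $Y$ from the conditional distribution of $X_1$ given $U$. Then $Y$ has distribution $\nu$, and $Y\subseteq U$. Every channel in $Y$ now has at least two transmitters, and the other channels are unchanged. Hence the $2k+1$ sets fail with probability 1.

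The divergence of their joint distribution from $\nu^{2k+1}$ is
$$I(X;X')+I(Y;X,X').$$
The set $U$ is a function of $X$, and $Y$ depends on $(X,X')$ only through $U$. The second term therefore equals $I(Y;U)=I(X_1;U)$. Since $X_1,\ldots,X_k$ are i.i.d. and $U$ is a symmetric function of them,
$$k\,I(X_1;U)=\sum_{j=1}^kI(X_j;U)\leq I(X;U)\leq H(U)\leq m .$$
Together with \eqref{eq:even}, this bounds the divergence by $m\,u_{2k}+m/k=m\,u_{2k+1}$. Applying \eqref{eq:change} completes the proof of Theorem \ref{thm:converse}.

\subsection{Comparing numbers of users}

\begin{cor}\label{cor:three}
There is an $m_0$ such that, for every $m\geq m_0$ and every $n\geq2$ with $n\notin\{3,5\}$,
$$z^*_{3,m}-1\leq2^{-1.30m}<2^{-1.23m}\leq z^*_{n,m}-1 .$$
\end{cor}

\begin{IEEEproof}
The first inequality holds for large $m$ by Theorem \ref{thm:forest}. Since $P_n$ is decreasing, $u_n\leq u_2=1$ for even $n$. For odd $n\geq7$ we have $u_n\leq u_7=\sqrt{2(5/6)^5}+1/3<1.23$. Theorem \ref{thm:converse} gives the last inequality.
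\end{IEEEproof}

The table below lists the bounds. The first row is the exponent $-\log(1-P_n)$ of independent decisions across channels, rounded down. The second row is an upper bound on $E_n$, rounded up. It comes from Theorem \ref{thm:equivalence} and \eqref{eq:cdf} when $n=3$, and from Theorem \ref{thm:converse} otherwise.

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|c|c|}
\hline
$n$&2&3&4&5&6&7&8&9&$\rightarrow\infty$\\ \hline\hline
Independent channels&1&0.847&0.790&0.760&0.741&0.728&0.719&0.712&0.661\\ \hline
Upper bound on $E_n$&1&1.776&0.919&1.419&0.897&1.230&0.887&1.137&0.858\\ \hline
\end{tabular}
\end{center}

For three users, correlating the channels raises the exponent by more than 50\%. For every even $n$ it can raise the exponent by less than 30\%. Indeed, $\sqrt{2P}/(-\log(1-P))$ decreases in $P$ and is below $1.3$ at $P=1/e$.

The case $n=5$ is not settled by these arguments. The inequality $E_5<E_3$ would follow from $E_5\leq1.302$, or from $\mu\geq1.636$.

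\section{Multipacket reception}\label{section:extension}

Sunflowers with more petals have a similar interpretation. Fix $n\geq3$, and suppose a channel now delivers its packets whenever it has between $1$ and $n-2$ transmitters. A capture is a slot on which some channel delivers a packet. For $n=3$ this is the model above. Let $\tilde E_n$ be the capture exponent for this receiver.

Let $s_{n,m}$ be the largest size of a family of subsets of $[m]$ in which no $n$ distinct members have all pairwise intersections equal. Let $\mu_n=\lim_ms_{n,m}^{1/m}$.

\begin{thm}\label{thm:mpr}
For every $n\geq3$, $\tilde E_n=(n-1)\log\mu_n$.
\end{thm}

\begin{IEEEproof}
A tuple now fails exactly when every channel has $0$, $n-1$ or $n$ transmitters. Equivalently, every point lies in $n$, $1$ or $0$ of the complements, which means that the complements have equal pairwise intersections. Let $\tilde\delta$ be the minimum probability of this event. Lemma \ref{lem:sample} gives $\tilde\delta\geq(3s_{n,m})^{-(n-1)}$.

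For the other direction, take at least $s_{n,m}/(m+1)$ members of equal cardinality from an extremal family. If an $n$-tuple of these members has equal pairwise intersections, two entries coincide. Their common value is contained in every entry, so the tuple is constant. Sampling uniformly from the complements gives $\tilde\delta\leq((m+1)/s_{n,m})^{n-1}$.

The proof of Lemma \ref{lem:first} applies to this receiver without change. Taking $m$th roots shows that both limits exist and proves the result.
\end{IEEEproof}

Constant tuples alone give $\tilde E_n\leq n-1$. By Theorem \ref{thm:mpr}, strict inequality is equivalent to $\mu_n<2$. This is the Erd\H{o}s--Szemer\'edi sunflower conjecture, which was recently proved for all $n\geq3$ by Buci\'c, He and Lee \cite{bhl}.

\section{Conclusion}

The optimal excess capture time for three users on $m$ channels was shown to equal, up to polynomial factors, the inverse square of the largest size of a sunflower-free family on $m$ points. A policy based on rooted forests raised the lower bound on the sunflower-free capacity to $1.5706$. Together with \eqref{eq:cdf}, this places the three-user exponent between $1.302$ and $1.776$. A converse showed that this exponent exceeds that of every other number $n\geq2$ of users, except possibly five. Two questions remain: (i) Is $E_5<E_3$? (ii) Is there a block that satisfies Lemma \ref{lem:block} and gives a higher rate than the six-channel block?

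\end{document}
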